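\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\End}{\hfill $\square$}
\newcommand{\B}{\mathfrak B}
\newcommand{\R}{\mathbb R}
\newcommand{\Ltwo}{\mathcal L_2}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A sharp noise threshold for data-driven output-feedback MPC\\ of linear descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unconstrained data-driven predictive control of regular, R-controllable descriptor systems in discrete time. If the transfer function is improper, applying only the first optimal input does not stabilize. Committing inputs in advance repairs this for exact data, but no strictly causal controller is robust. We propose a saddle-point scheme with direct feedthrough that is built from a noisy Hankel matrix. Let $b$ be the optimal robustness margin of the plant, $\varepsilon$ the gap error of the data subspace, and $\delta$ the noise-to-signal ratio in the loop, measured in the energy norm. If $\delta+2\varepsilon<b$, and if the Hankel depth and the horizon exceed explicit plant-dependent bounds, the scheme stabilizes every system compatible with the data. No controller, even a nonlinear or adaptive one, tolerates $\delta>b$, and the factor $2$ cannot be lowered in general.
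\end{abstract}

\section{Introduction}

Willems' fundamental lemma~\cite{WRMDM05} replaces a linear model by the image of a Hankel matrix, and it underlies data-driven model predictive control (MPC)~\cite{Coulson19,Berberich21}. For explicit systems, such controllers are known to withstand sufficiently small measurement noise~\cite{Berberich21,Bongard23}. These guarantees are not matched by a limit valid for all controllers. Exact conditions on noisy input-output data exist for a different design, the quadratic stabilization of autoregressive models~\cite{vanWaarde24}. The gap between finite-horizon behaviors was proposed as a measure of data error in~\cite{Padoan22}.

Schmitz, Faulwasser, and Worthmann~\cite{SFW22} carried the lemma and the predictive scheme over to descriptor systems with exact data. Stochastic and uncontrollable variants followed~\cite{Faulwasser23,Ma26,Zhang25}. Closing the loop around such a system raises two difficulties. First, the output may depend on inputs that have not been chosen yet, so it is unclear which part of the optimal solution should be applied. Second, the index is not preserved under perturbations. Noisy data cannot separate a non-causal plant from an explicit one with a very large pole.

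This paper resolves both difficulties for regular, R-controllable systems without inequality constraints. We show that the scheme of~\cite{SFW22} stabilizes exactly when its inputs are committed at least $\nu$ steps ahead, where $\nu$ is the degree of the polynomial part of the transfer function. For $\nu\ge1$, however, no controller that computes the input from past measurements is robust to both data errors and noise. We then reverse the sign of the data-fit penalty in the optimal control problem and add a static output feedback read off from its Hessian. For sufficiently long windows and horizons, the resulting scheme stabilizes all systems compatible with the data whenever
\begin{equation}\label{threshold}
\delta+2\varepsilon<b ,
\end{equation}
see Theorem~\ref{main}. Here $b$ is the optimal robustness margin of the plant, $\varepsilon$ is the error of the data subspace, and $\delta$ is the noise-to-signal ratio in the loop. The limit $b$ is optimal for every plant, and the factor $2$ is optimal in the worst case. To our knowledge, no data-driven predictive scheme was previously known to reach this limit, even for explicit systems.

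Several ingredients are classical. The number $b$ is the optimal margin for normalized coprime factor uncertainty~\cite{GM89,GS90}; see~\cite{TFT11} for a behavioral version. For explicit plants, the fact that nonlinear control does not help against unstructured uncertainty goes back to~\cite{KGP87}. Receding-horizon games appear in~\cite{Tadmor92}, inertia conditions in~\cite{HSK99}, and predictions assembled from short data windows in~\cite{ODwyer23}. The new obstacle is that a noisy data subspace is in general not the restricted behavior of any system, so there is no nominal model to which this theory applies. We work with the subspace itself and identify neither a model nor its index.

Section~\ref{sec:basics} fixes the setting and Section~\ref{sec:limits} derives the limits of output feedback. Section~\ref{sec:lemma} recovers a lower bound on the margin from noisy data. Section~\ref{sec:mpc} contains the controller, the main theorem, and an example. Section~\ref{sec:conclusions} concludes.\\

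\noindent\textbf{Notation}: We write $[i:j]$ for an interval of integers. For a signal $w$ on $\mathbb Z$, the vector $\mathbf w_{[i,j]}$ stacks $w(i),\dots,w(j)$, and $\|w\|_{[i,j]}$ is its Euclidean norm. The square-summable signals on $\mathbb Z$ form the space $\Ltwo$. The Hankel matrix of depth $\ell$ is $H_\ell(\cdot)$, and $\diag_k(A)=I_k\otimes A$. The symbol $\lambda$ denotes both a complex variable and the backward shift, $(\lambda w)(t)=w(t-1)$. A matrix function in $H^\infty$ of the unit disc thus acts causally on $\Ltwo$, with norm $\|\cdot\|_\infty$. The gap between two subspaces is the norm of the difference of their orthogonal projectors. For equal finite dimensions, it is the largest distance from a unit vector of one subspace to the other.

\section{Basics of linear descriptor systems}\label{sec:basics}

\noindent Consider, on the time axis $\mathbb Z$,
\begin{subequations}\label{sys}
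\begin{align}
Ex(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{align}
\end{subequations}
with $m\ge1$ inputs and $p\ge1$ outputs. Throughout, a \emph{system} is of this form and is regular and R-controllable~\cite{Dai89}. It is \emph{explicit} if $E=I$. In quasi-Weierstra\ss{} coordinates,
\begin{equation}\label{qw}
\begin{aligned}
z_1(t+1)&=A_1z_1(t)+B_1u(t),\\
z_2(t)&=-\textstyle\sum_{k=0}^{s-1}N^kB_2u(t+k),\\
y(t)&=C_1z_1(t)+C_2z_2(t)+Du(t),
\end{aligned}
\end{equation}
where $z_1(t)\in\R^q$, the pair $(A_1,B_1)$ is controllable, and $N$ has nilpotency index $s\ge1$. Put $h\doteq q+s-1$. Let $G(z)=C(zE-A)^{-1}B+D$, and let $\nu\in[0:s-1]$ be the least nonnegative integer for which $z^{-\nu}G(z)$ is proper.

The manifest behavior $\B$ consists of all $w=(u,y)$ that satisfy~\eqref{sys} for some $x$. Its restriction to $[i:j]$ is $\B[i,j]$, and $\B[\ell]\doteq\B[0,\ell-1]$. The trajectories that vanish for $t<0$ form the subspace $\B_+$.

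\begin{lemma}[Polynomial representations]\label{rep}
Two trajectories that agree at $h$ consecutive instants can be concatenated there. Moreover,
\[
\B=\im M(\lambda)=\ker Y(\lambda)
\]
with real polynomial matrices $M=\left[\begin{smallmatrix}M_u\\M_y\end{smallmatrix}\right]$ of size $(m+p)\times m$ and $Y$ of size $p\times(m+p)$. Here $M$ has a polynomial left inverse, $Y$ has a polynomial right inverse, $\deg Y\le h$, and $M_yM_u^{-1}=G(1/\lambda)$.\End
\end{lemma}
\begin{proof}
Let $w\in\B$ vanish on $[0:h-1]$. By~\eqref{qw}, $C_1A_1^tz_1(0)=0$ for $t<q$, hence for all $t\ge0$. Replace $u(t)$ by zero for $t<0$, and take $z_1(t)=0$ for $t\le0$. This gives a trajectory that vanishes for $t<0$ and equals $w$ afterwards. The first claim follows by linearity.

Any trajectory can be steered to zero without changing its past: keep the next $s-1$ inputs and then steer $z_1$ to zero in $q$ steps. So $\B$ is a controllable behavior with $m$ inputs and memory at most $h$. The remaining claims are the standard representation theorems for such behaviors~\cite{Willems91}, with $M$ and $Y$ chosen as minimal polynomial bases~\cite{Forney75}.
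\end{proof}

It follows that $\B_+$ consists of the signals $M(\lambda)f$ with $f(t)=0$ for $t<0$. Their generating series satisfy $y=G(1/\lambda)u$. Since $M(0)$ is injective,
\begin{equation}\label{dim}
\dim\B_+[0,k-1]=mk .
\end{equation}
Given the past of a trajectory, its next value ranges over a coset of the $m$-dimensional space $\mathcal V\doteq\im M(0)$. Also, $\nu=0$ if and only if $M_u(0)$ is invertible.

The controller acts on $\tilde w=(\tilde u,\tilde y)=w+v$, where $v$ collects actuator and sensor noise.

\begin{definition}[Controllers and noise tolerance]\label{def:tol}
A \emph{controller} assigns to every $t\ge0$ and every past $\tilde w|_{(-\infty,t-1]}$ a set in which $\tilde w(t)$ must lie. It is \emph{strictly causal} if this set prescribes the value of $\tilde u(t)$ and nothing else. A \emph{run} up to time $t\in[-1:\infty]$ is a pair $(w,v)$, with $w\in\B$, restricted to the times up to $t$, for which $\tilde w$ obeys the controller on $[0:t]$. The controller \emph{tolerates the noise level} $\delta\ge0$ on $\B$ if
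\begin{itemize}
\item[(i)] every run up to a finite time $t-1$ extends to time $t$ for every value of $v(t)$, and
\item[(ii)] $\|\tilde w\|_{[0,\infty)}<\infty$ for every infinite run with
\begin{equation}\label{snr}
\sup_{t\ge0}\bigl(\|v\|_{[0,t]}-\delta\|\tilde w\|_{[0,t]}\bigr)<\infty .
\end{equation}
\end{itemize}
\End
\end{definition}

Controllers may thus be nonlinear, time-varying, and adaptive. In~(ii), $v$ and $w$ are square summable on $[0,\infty)$ as well. For an R-observable system, $x(t)$ is a linear function of $\mathbf w_{[t,t+h]}$, so the state tends to zero too.

Two numbers attached to the plant enter our results. The first is the \emph{optimal margin}
\begin{equation}\label{b}
b\doteq\inf\frac{\dist(v,\B\cap\Ltwo)}{\dist(v,\B_+\cap\Ltwo)},
\end{equation}
where $v$ ranges over the signals in $\Ltwo\setminus\B$ that vanish for $t<0$. The second is the time scale
\begin{equation}\label{tau}
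\tau\doteq\max\{1,\deg Y\}\,
\frac{\|Y\|_\infty}{\min_{|\lambda|=1}\sigma_{\min}(Y(\lambda))}.
\end{equation}

We use two classical theorems, see~\cite{RR85,Leech14}. By the matrix Fej\'er--Riesz theorem, $YY^*=\Delta\Delta^*$ on the unit circle for a real $p\times p$ polynomial matrix $\Delta$ with $\deg\Delta\le\deg Y$ that is invertible on the closed unit disc. The Toeplitz corona theorem concerns a matrix function $\Phi\in H^\infty$ and its restriction $\mathcal T$ to the signals in $\Ltwo$ vanishing for $t<0$. It states that if $\mathcal T\mathcal T^*\succeq\beta^2I$ with $\beta>0$, then $\Phi X=I$ for some $X\in H^\infty$ with $\|X\|_\infty\le1/\beta$.

\begin{lemma}[Normalized kernel representation]\label{corona}
We have $0<b\le1$, and $\|\Delta^{-1}Yv\|=\dist(v,\B\cap\Ltwo)$ for all $v\in\Ltwo$. There is $X\in H^\infty$ with real coefficients such that $\Delta^{-1}YX=I$ and $\|X\|_\infty\le1/b$.\End
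\end{lemma}
\begin{proof}
The operator $\Phi=\Delta^{-1}Y$ is a coisometry on $\Ltwo$ with kernel $\B\cap\Ltwo$, which gives the distance formula. Its restriction $\mathcal T$ has kernel $\B_+\cap\Ltwo$. It is surjective because $Y$ has a polynomial right inverse. By~\eqref{b}, $b$ is the reduced minimum modulus of $\mathcal T$. Hence $0<b\le1$ and $\mathcal T\mathcal T^*\succeq b^2I$. Apply the Toeplitz corona theorem and take real parts of the coefficients.
\end{proof}

\section{Limits of output feedback for descriptor systems}\label{sec:limits}

\subsection{Exact data: the commitment horizon}

\noindent Let $v=0$, let $Q$ and $R$ be positive definite, and fix integers $d\ge0$ and $L>d+2h$. At time $t$, minimize
\begin{equation}\label{ocp}
\sum_{k=0}^{L-1}\|\hat y(t+k)\|_Q^2+\|\hat u(t+k)\|_R^2
\end{equation}
over $\hat w\in\B[t-h,t+L-1]$ subject to
\begin{gather*}
\hat w=w\text{ on }[t-h:t-1],\quad \hat u=u\text{ on }[t:t+d-1],\\
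\hat w=0\text{ on }[t+L-h:t+L-1].
\end{gather*}
By the proof of Lemma~\ref{rep}, this problem is feasible for every $w\in\B$. Its unique solution $\hat w_t$ depends linearly on $w$. We extend it to an element of $\B$ that equals $w$ before time $t$ and vanishes from time $t+L-h$ on. A \emph{closed-loop trajectory} is a $w\in\B$ with
\begin{equation}\label{commit}
u(t+d)=\hat u_t(t+d)\quad\text{for all }t\ge0 .
\end{equation}
The case $d=0$ is \cite[Algorithm~1]{SFW22}, where $\B[t-h,t+L-1]$ is expressed through a Hankel matrix.

\begin{theorem}[Commitment horizon]\label{thm:commit}\mbox{}
\begin{itemize}
\item[(a)] Let $d\ge\nu$. The past and the first $d$ inputs of any trajectory extend to a closed-loop trajectory. The total cost of every closed-loop trajectory is at most the optimal value at $t=0$, so $w(t)\to0$.
\item[(b)] Let $d<\nu$. Then $\B_+$ contains an unbounded closed-loop trajectory. If $m=1$, every $w\in\B$ is a closed-loop trajectory.\End
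\end{itemize}
\end{theorem}
\begin{proof}
(a) Replacing $w$ by $\hat w_t$ successively for $t=0,1,\dots$ yields a closed-loop trajectory in the pointwise limit. Along any closed-loop trajectory, $w-\hat w_t$ vanishes before time $t$, and its input vanishes up to time $t+d$. Since $d\ge\nu$, its output vanishes at time $t$. Hence $w(t)=\hat w_t(t)$, and $\hat w_t$ is feasible at time $t+1$. The optimal value therefore drops by at least the stage cost.

(b) Consider the values $u(d)$ of those $w\in\B_+$ whose input vanishes on $[0:d-1]$. If they filled $\R^m$, there would be a power series $U$ with $U(0)=I$ such that $\lambda^dG(1/\lambda)U(\lambda)$ has no pole at zero. This contradicts $d<\nu$. So some $c\ne0$ is orthogonal to all these values. Applying this to a shift of $w-\hat w_t$ gives
\[
c^\top\bigl(u(t+d)-\hat u_t(t+d)\bigr)=0\quad\text{for all }w\in\B .
\]
For $w=M(\lambda)f$, the bracket equals $(\Phi(\lambda)f)(t)$ with an $m\times m$ Laurent polynomial matrix $\Phi$. Thus $c^\top\Phi=0$, and $\Phi=0$ if $m=1$. Being singular, $\Phi$ annihilates a finitely supported $f_0\neq0$. Then $w_0=M(\lambda)f_0$ is nonzero, has finite support, and satisfies~\eqref{commit} at all times. For large $t_1$, the signal $\sum_{j\ge1}j\,w_0(\cdot-jt_1)$ is as required.
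\end{proof}

\begin{remark}[Relation to the nominal stability result]
The argument behind \cite[Proposition~10]{SFW22} needs the plant to realize the predicted output as well as the predicted input. If only $u(t)$ is prescribed, the conclusion holds precisely for $\nu=0$. The example in~\cite{SFW22} has $m=1$ and $C_2NB_2\ne0$, so it falls under part~(b).\End
\end{remark}

\subsection{Inexact data: two obstructions}

\noindent Commitment gives a strictly causal controller. The next result shows that this whole class is fragile. It uses only explicit neighbors of the plant, for which the meaning of the feedback loop is unambiguous.

\begin{theorem}[Strictly causal control is not robust]\label{thm:strict}
Let $\nu\ge1$. There are explicit systems with behaviors $\B^\theta$, $\theta>0$, such that $\gap(\B^\theta[\ell],\B[\ell])\le\theta$ for all $\ell$ and the following hold.
\begin{itemize}
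\item[(a)] No strictly causal controller tolerates the noise level $\theta$ on $\B^\theta$.
\item[(b)] Even for $v=0$, every law $u(t)=\sum_{j=1}^kK_jw(t-j)$ admits a closed-loop trajectory that is unbounded as $t\to\infty$, either in $\B$ or in $\B^\theta$ for all small $\theta$.\End
\end{itemize}
\end{theorem}
\begin{proof}
The matrix $M_u(0)$ is singular, and $M_y(0)$ is injective on its kernel. Choose $K_0\in\R^{m\times p}$ with $\|K_0\|=1$ that is injective on $M_y(0)\ker M_u(0)$ and whose image is a complement of $\im M_u(0)$. Then $M_u(0)+\theta K_0M_y(0)$ is invertible for all $\theta>0$. Put
\[
\B^\theta\doteq\{(u+\theta K_0y,\,y)\mid (u,y)\in\B\}=\im M^\theta(\lambda),
\]
where $M^\theta_u=M_u+\theta K_0M_y$ and $M^\theta_y=M_y$. This behavior is controllable and has a proper transfer function, so it belongs to an explicit system. The defining map is invertible and moves each vector by at most $\theta$ times its norm, which bounds the gap.

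(a) Pick $(0,y_0)\in\mathcal V$ with $\|y_0\|=1$. Then $(\theta K_0y_0,y_0)\in\im M^\theta(0)$. At time $t$ the controller prescribes $\tilde u(t)$. Let $y^\circ$ be the output this input would produce without noise. Both choices
\begin{align*}
w(t)&=(\tilde u(t)\pm\theta K_0y_0,\ y^\circ\pm y_0),\\
v(t)&=(\mp\theta K_0y_0,\ 0)
\end{align*}
extend the run, and one of them gives $\|\tilde w(t)\|\ge1$. Making that choice at every step yields a run with $\|v(t)\|\le\theta\|\tilde w(t)\|$ that is not square summable.

(b) Let $\chi_\theta=\det(M_u^\theta-\sum_{j=1}^kK_j\lambda^jM^\theta)$. If $\chi_0\equiv0$, argue as at the end of the proof of Theorem~\ref{thm:commit}. Otherwise, note that $\chi_0(0)=0\ne\chi_\theta(0)$. By Hurwitz's theorem, $\chi_\theta$ has a root with $0<|\lambda_\theta|<1$ for all small $\theta$. With a corresponding null vector $f_0$, the real or the imaginary part of $\lambda_\theta^{-t}M^\theta(\lambda_\theta)f_0$ is an unbounded closed-loop trajectory.
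\end{proof}

Direct feedthrough from $\tilde y(t)$ to $\tilde u(t)$ is therefore indispensable. With it, a limit remains, in the spirit of~\cite{KGP87}.

\begin{proposition}[Limit for all controllers]\label{converse}
No controller tolerates a noise level $\delta>b$ on $\B$.\End
\end{proposition}
\begin{proof}
By Lemma~\ref{rep}, finitely supported trajectories are dense in $\B\cap\Ltwo$. So~\eqref{b} provides finitely supported signals $\zeta\in\B$ and $v^\circ$, the latter vanishing for $t<0$, with
\[
\dist(v^\circ,\B_+\cap\Ltwo)=1,\qquad 0<c\doteq\|v^\circ-\zeta\|<\delta .
\]
Suppose a controller tolerates $\delta$. Starting from a zero past and $t_0=0$, we build a run on successive intervals $[t_j:t_{j+1}-1]$. On each of them, $v$ will have norm $c$ and $\tilde w$ will have norm at least $c/\delta$. Such a run satisfies $\|v\|_{[0,t]}^2\le\delta^2\|\tilde w\|_{[0,t]}^2+c^2$ for all $t$ and is not square summable, a contradiction.

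Let the run be given before time $t_j$. By~(i), it extends to an infinite run $(w,v)$ with $v=0$ from $t_j$ on. By~(ii), $\tilde w\in\Ltwo$. Choose $k\ge t_j$ so large that $\|\tilde w\|_{[k,\infty)}<1-c/\delta$ and that $\lambda^k\zeta$ vanishes before $t_j$. Put $v'=v+\lambda^k(v^\circ-\zeta)$.

Before time $k$, the pair $(w+\lambda^k\zeta,v')$ produces the same measured signal $\tilde w$, so it is a run up to time $k-1$. Extend it by~(i) to an infinite run $(w',v')$. Then
\[
\tilde w'-\tilde w=\lambda^kv^\circ+(w'-w-\lambda^k\zeta),
\]
and the bracket lies in $\lambda^k\B_+$. Hence $\|\tilde w'-\tilde w\|_{[k,\infty)}\ge1$, and so $\|\tilde w'\|_{[k,\infty)}>c/\delta$. For large $t_{j+1}$, the run $(w',v')$ has the required properties on $[t_j:t_{j+1}-1]$. It is unchanged before $t_j$.
\end{proof}

\section{A robust fundamental lemma for descriptor systems}\label{sec:lemma}

\noindent Fix a window length $\ell\ge2$. The data enter only through a subspace $\mathcal S\subset\R^{(m+p)\ell}$ and a number $\varepsilon\ge0$.

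\begin{definition}[Compatibility]
A system is \emph{compatible} with $(\mathcal S,\varepsilon)$ if $\gap(\B[\ell],\mathcal S)\le\varepsilon$.\End
\end{definition}

Compatible systems may differ in their index. Let $\bar w\in\B[0,T-1]$ with $T\ge(m+1)(\ell+h+1)-1$, and suppose that $H_{\ell+h}(\bar{\mathbf u}_{[0,T-1]})$ has full row rank. Then $H\doteq H_\ell(\bar{\mathbf w}_{[0,T-1]})$ has image $\B[\ell]$ by \cite[Lemma~5]{SFW22}. A standard perturbation argument turns a noisy copy of $H$ into a pair $(\mathcal S,\varepsilon)$.

\begin{lemma}[Noisy Hankel matrices]\label{hankel}
Let $\|\tilde H-H\|\le\varrho$, where $2\varrho$ is less than the smallest nonzero singular value of $H$. Let $\mathcal S$ be spanned by the left singular vectors of $\tilde H$ whose singular values exceed $\varrho$, and let $\tilde\sigma$ be the least of these values. Then the system is compatible with $(\mathcal S,\varrho/\tilde\sigma)$.\End
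\end{lemma}
\begin{proof}
Weyl's inequality gives $\dim\mathcal S=\operatorname{rk}(H)$. A unit vector of $\mathcal S$ equals $\tilde H\alpha$ with $\|\alpha\|\le1/\tilde\sigma$. It is therefore within $\varrho/\tilde\sigma$ of $H\alpha\in\B[\ell]$.
\end{proof}

Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. For a signal $w$ vanishing for $t<0$, let $W_k$ be the matrix that maps $\mathbf w_{[0,k-1]}$ to the stack of the $k$ windows $\mathbf w_{[t-\ell+1,t]}$, $t\in[0:k-1]$. The sample $w(j)$ occurs in
\[
a_j\doteq\min\{\ell,k-j\}
\]
of these windows, so $W_k^\top W_k$ is block diagonal with blocks $a_jI$. Define
\[
\Gamma_k\doteq\diag_k(\Pi)\,W_k(W_k^\top W_k)^{-1/2}.
\]
This matrix has $(m+p)k$ singular values, all in $[0,1]$. We denote the $pk$-th largest by $\sigma_k(\mathcal S)$. The next lemma shows that, for small $\varepsilon$ and long windows, these singular values split into two groups, uniformly in $k$.

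\begin{lemma}[Robust fundamental lemma]\label{robust}
Let a system with optimal margin $b$ and time scale $\tau$ be compatible with $(\mathcal S,\varepsilon)$. For every $k\ge1$, the $mk$ smallest singular values of $\Gamma_k$ are at most $\varepsilon$, and
\begin{equation}\label{split}
\sigma_k(\mathcal S)\ge b\bigl(1-6\sqrt{\tau/\ell}\,\bigr)-\varepsilon .
\end{equation}
\End
\end{lemma}
\begin{proof}
Every window $\omega$ of a trajectory satisfies $\|\Pi\omega\|\le\varepsilon\|\omega\|$. Together with~\eqref{dim}, this proves the first claim. Replacing $\mathcal S$ by $\B[\ell]$ changes $\Gamma_k$ by at most $\varepsilon$ in norm. It thus suffices to prove~\eqref{split} for $\mathcal S=\B[\ell]$, $\varepsilon=0$, and $\ell>36\tau$.

Step 1. Let $Y'$ be a real $p\times(m+p)$ polynomial matrix of degree at most $h'<\ell$ that annihilates $\B$ and has $\|Y'\|_\infty\le1$. Let $X'\in H^\infty$ be a real right inverse of $Y'$. We claim that
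\begin{equation}\label{step1}
\sigma_k(\B[\ell])\ge\sqrt{1-h'/\ell}\,\big/\,\|X'\|_\infty .
\end{equation}
Let $w=X'f$ with $f$ supported in $[0:k-1]$. Since $Y'w=f$, the vectors $\mathbf w_{[0,k-1]}$ obtained in this way form a space of dimension $pk$. The window $\mathbf w_{[t-\ell+1,t]}$ determines $\mathbf f_{[t-\ell+1+h',t]}$ through a linear map of norm at most one that vanishes on $\B[\ell]$. Hence
\[
\|\Pi\mathbf w_{[t-\ell+1,t]}\|\ge\|f\|_{[t-\ell+1+h',t]} .
\]
Square and sum over $t\in[0:k-1]$. The term $\|f(j)\|^2$ appears $\min\{\ell-h',k-j\}\ge(1-h'/\ell)a_j$ times, so
\[
\|\diag_k(\Pi)W_k\mathbf w_{[0,k-1]}\|^2\ge\Bigl(1-\frac{h'}{\ell}\Bigr)\sum_{j=0}^{k-1}a_j\|f(j)\|^2 .
\]
On the other hand, causality of $X'$ gives
\begin{align*}
\|W_k\mathbf w_{[0,k-1]}\|^2&=\sum_{i=1}^{\ell}\|w\|^2_{[0,k-i]}\\
&\le\|X'\|_\infty^2\sum_{j=0}^{k-1}a_j\|f(j)\|^2 .
\end{align*}
Now~\eqref{step1} follows from the Courant--Fischer theorem.

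Step 2. We approximate $\Delta^{-1}$ by a polynomial. Put $r=\lfloor\sqrt{2\pi\tau\ell}\rfloor$. Let $(c_0,\dots,c_r)$ be the unit vector with $c_j$ proportional to $\sin\frac{\pi(j+1)}{r+2}$. The Fej\'er--Korovkin kernel $\varphi(\vartheta)=\frac1{2\pi}|\sum_jc_je^{\mathrm ij\vartheta}|^2$ has integral one over $[0,2\pi]$, and
\[
\int|1-e^{\mathrm i\vartheta}|^2\varphi(\vartheta)\,\mathrm d\vartheta=2-2\cos\tfrac{\pi}{r+2}\le\tfrac{\pi^2}{(r+2)^2}.
\]
The function $\Theta(\lambda)=\int\Delta^{-1}(\lambda e^{\mathrm i\vartheta})\varphi(\vartheta)\,\mathrm d\vartheta$ is a real polynomial matrix of degree at most $r$. Moreover, $\Theta(\lambda)\Delta(\lambda)-I$ equals
\[
\int\Delta^{-1}(\lambda e^{\mathrm i\vartheta})\bigl(\Delta(\lambda)-\Delta(\lambda e^{\mathrm i\vartheta})\bigr)\varphi(\vartheta)\,\mathrm d\vartheta .
\]
By Bernstein's inequality, $\Delta$ is Lipschitz on the closed disc with constant $\|\Delta\|_\infty\deg\Delta$. On the circle, $\Delta$ and $Y$ have the same singular values. The Cauchy--Schwarz inequality and~\eqref{tau} therefore give
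\[
\|\Theta\Delta-I\|_\infty\le\eta\doteq\frac{\pi\tau}{r+2}\le1.3\sqrt{\tau/\ell}<1 .
\]
With $X$ from Lemma~\ref{corona}, Step~1 applies to
\[
Y'=\frac{\Theta Y}{1+\eta},\qquad X'=(1+\eta)X(\Theta\Delta)^{-1},
\]
and $h'=r+\deg Y$. Indeed, $\|\Theta Y\|_\infty=\|\Theta\Delta\|_\infty\le1+\eta$, and $h'/\ell\le\sqrt{2\pi\tau/\ell}+\tau/\ell\le2.7\sqrt{\tau/\ell}<1$. We obtain
\[
\sigma_k(\B[\ell])\ge b\,\frac{1-\eta}{1+\eta}\sqrt{1-\frac{h'}{\ell}}\ge b\Bigl(1-2\eta-\frac{h'}{\ell}\Bigr),
\]
which implies~\eqref{split}.
\end{proof}

\section{Data-driven control with noisy data}\label{sec:mpc}

\noindent Let $(\mathcal S,\varepsilon)$ be compatible with at least one system, and let $\delta\ge0$ be the noise level to be tolerated. Choose a slack $g>0$, and set
\begin{equation}\label{param}
\kappa\doteq\delta+\varepsilon+g,\qquad
L\ge\ell\Bigl\lceil\frac1g\ln\frac{8\ell}{g^2}\Bigr\rceil,\quad L\ge2 .
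\end{equation}
The design rests on the test
\begin{equation}\label{test}
\min\{\sigma_{L-1}(\mathcal S),\sigma_L(\mathcal S)\}\ge\kappa+g ,
\end{equation}
which involves only the data. It implies $g\le\kappa\le1$, $g\le\frac12$, and $L\geq\ell$.

\subsection{A data-driven saddle-point problem}

\noindent To a window $\omega\in\R^{(m+p)\ell}$ we assign the stage cost
\begin{equation}\label{stage}
\psi(\omega)\doteq\kappa^2\|\omega\|^2-\dist(\omega,\mathcal S)^2 .
\end{equation}
With a plus sign, this would be a usual slack-penalized cost. With the minus sign, a deviation from the data acts as the move of an opponent.

Let $\xi$ contain $\ell-1$ past samples, and let $\hat{\mathbf w}$ contain the following $k$ samples. Denote by $J_k(\xi,\hat{\mathbf w})$ the sum of $\psi$ over the $k$ windows that end at the samples of $\hat{\mathbf w}$. There is no terminal constraint. The part of $J_k$ that is quadratic in $\hat{\mathbf w}$ has the matrix
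\[
\Psi_k\doteq W_k^\top\bigl(\kappa^2I-\diag_k(\Pi)\bigr)W_k .
\]
Deleting the first block row and column of $\Psi_L$ leaves $\Psi_{L-1}$.

\begin{lemma}[Inertia]\label{inertia}
Let~\eqref{test} hold and let $k\in\{L-1,L\}$. Then $\Psi_k$ has $mk$ positive and $pk$ negative eigenvalues, and it is positive definite on $\B_+[0,k-1]$ for every compatible system. If $\Xi$ is the Schur complement of $\Psi_{L-1}$ in $\Psi_L$, there is $K\in\R^{m\times p}$ with
\begin{equation}\label{gain}
\begin{bmatrix}K\\I_p\end{bmatrix}^\top\Xi\begin{bmatrix}K\\I_p\end{bmatrix}\prec0 .
\end{equation}
\End
\end{lemma}
\begin{proof}
The matrix $\Psi_k$ is congruent to $\kappa^2I-\Gamma_k^\top\Gamma_k$. By~\eqref{test} and Lemma~\ref{robust}, $\Gamma_k$ has $pk$ singular values of size at least $\kappa+g$ and $mk$ of size at most $\varepsilon\le\kappa-g$. This gives the inertia. On windows of trajectories we have $\psi(\omega)\ge(\kappa^2-\varepsilon^2)\|\omega\|^2$, which gives the definiteness.

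Inertia is additive under Schur complements, so $\Xi$ has exactly $p$ negative eigenvalues. Take a basis matrix of its negative eigenspace and perturb it slightly so that its lower $p\times p$ block is invertible. Multiplying from the right by the inverse of that block yields~\eqref{gain}.
\end{proof}

Hence $J_k(\xi,\cdot)$ has a unique stationary point, which is found from one linear system. Let $V_k(\xi)$ be the stationary value. The next lemma takes the place of a terminal constraint. Its proof uses polynomial approximation of banded inverses, as in~\cite{DMS84}.

\begin{lemma}[Effect of the horizon]\label{horizon}
Under~\eqref{param} and~\eqref{test},
\[
V_L(\xi)\le\frac{\ell}{g}\|\xi\|^2,\qquad|V_L(\xi)-V_{L-1}(\xi)|\le\frac{\kappa g}{2}\|\xi\|^2 .
\]
\End
\end{lemma}
\begin{proof}
Let $k\in\{L-1,L\}$. Let $\mathbf z$ be the stack of windows for $\hat{\mathbf w}=0$, and put $\mathbf e=\diag_k(\Pi)\mathbf z$. Both vectors are supported in the blocks $[0:\ell-2]$, and $\|\mathbf e\|^2\le\|\mathbf z\|^2\le\ell\|\xi\|^2$. The vector $\mathbf z$ is orthogonal to $\im W_k$. With $\mathbf f=(W_k^\top W_k)^{1/2}\hat{\mathbf w}$ we thus have
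\[
J_k=\kappa^2\|\mathbf z\|^2+\kappa^2\|\mathbf f\|^2-\|\Gamma_k\mathbf f+\mathbf e\|^2 .
\]
Solving $\kappa^2\mathbf f=\Gamma_k^\top(\Gamma_k\mathbf f+\mathbf e)$ yields
\begin{equation}\label{value}
V_k(\xi)=\kappa^2\|\mathbf z\|^2-\kappa^2\mathbf e^\top(\kappa^2I-\Gamma_k\Gamma_k^\top)^{-1}\mathbf e .
\end{equation}
Every eigenvalue of $\Gamma_k\Gamma_k^\top$ is of the form $\sigma^2$ with $\sigma\in[0,1]$ and $|\sigma-\kappa|\ge g$. Hence $V_L(\xi)\le(\kappa^2+\frac{\kappa}{2g})\ell\|\xi\|^2$, which gives the first bound.

Let $r=\lceil g^{-1}\ln(8\ell/g^2)\rceil$. The Chebyshev polynomial $P$ of degree $r$ for the interval $[g^2,4]$, normalized by $P(0)=1$, satisfies $|P|\le2(\frac{2-g}{2+g})^r\le2e^{-gr}$ there. So the polynomial $P_1(a)=(1-P(a^2))/a$ is within $2e^{-gr}/g$ of $1/a$ whenever $g\le|a|\le2$. Define a polynomial $P_2$ of degree at most $r-1$ by
\[
P_2(\sigma^2)=\tfrac\kappa2\bigl(P_1(\kappa-\sigma)+P_1(\kappa+\sigma)\bigr).
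\]
At all eigenvalues $\sigma^2$ as above,
\begin{equation}\label{approx}
\Bigl|\frac{\kappa^2}{\kappa^2-\sigma^2}-P_2(\sigma^2)\Bigr|\le\frac{2\kappa}{g}e^{-gr}\le\frac{\kappa g}{4\ell}.
\end{equation}

The matrix $\Gamma_k\Gamma_k^\top$ acts in three stages. It applies $\Pi$ to each window. It then averages all copies of each sample in $[0:k-1]$ and sets the past samples to zero. Finally, it applies $\Pi$ again. It therefore extends the support of a vector by at most $\ell-1$ blocks. On vectors supported in the blocks $[0:L-1-\ell]$, it acts identically for $k=L-1$ and $k=L$, because each sample concerned has $\ell$ copies in both cases.

For $j\le r-2$, the vector $(\Gamma_k\Gamma_k^\top)^j\mathbf e$ has such a support, since $L\ge r\ell$. So $\mathbf e^\top P_2(\Gamma_k\Gamma_k^\top)\mathbf e$ is the same for both values of $k$. Now~\eqref{value} and~\eqref{approx} give the second bound.
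\end{proof}

\subsection{Data-driven predictive control}

\noindent Algorithm~\ref{algo} applies the first predicted input, corrected by static feedback of the output prediction error.

\begin{algorithm}[H]
\caption{\textbf{: Saddle-point predictive control}\\
\textbf{Input}: $(\mathcal S,\varepsilon)$, noise level $\delta$, and $g,L$ with \eqref{param}, \eqref{test}}\label{algo}
\begin{algorithmic}[1]
\STATE Choose $K$ satisfying~\eqref{gain}, and start at $t=0$
\STATE Form $\xi_t=\tilde{\mathbf w}_{[t-\ell+1,t-1]}$
\STATE Find the stationary point of $J_L(\xi_t,\cdot)$, and call its first sample $w^\star(t)=(u^\star(t),y^\star(t))$
\STATE Impose $\tilde u(t)=u^\star(t)+K\bigl(\tilde y(t)-y^\star(t)\bigr)$
\STATE Increase $t$ by one and return to Step~2
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stability certificate]\label{cert}
Let~\eqref{param} and~\eqref{test} hold, and apply Algorithm~\ref{algo} to any system compatible with $(\mathcal S,\varepsilon)$. Every past trajectory and every noise signal determine exactly one infinite run. For all $t\ge0$,
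\begin{equation}\label{estimate}
\bigl(\delta+\tfrac g2\bigr)\|\tilde w\|_{[0,t]}\le\|v\|_{[1-\ell,t]}+g^{-1/2}\|\xi_0\| .
\end{equation}
In particular, the controller tolerates the noise level $\delta$, and $w$ decays exponentially if $v=0$.\End
\end{theorem}
\begin{proof}
We first prove~\eqref{estimate} for any run up to time $t$. Write $\omega_j=\tilde{\mathbf w}_{[j-\ell+1,j]}$.

Step 1. Take the stationary value of $J_L(\xi_j,\cdot)$ over all samples but the first. The result is a quadratic function of the first sample, with matrix $\Xi$ and stationary point $w^\star(j)$. Evaluating it at $\tilde w(j)$ gives
\[
\psi(\omega_j)+V_{L-1}(\xi_{j+1})=V_L(\xi_j)+e_j^\top\Xi e_j ,
\]
where $e_j=\tilde w(j)-w^\star(j)$. The control law and~\eqref{gain} make the last term nonpositive. Sum over $j\in[0:t]$, and use Lemma~\ref{horizon} and $\|\xi_j\|\le\|\omega_j\|$:
\begin{multline}\label{sum}
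\sum_{j=0}^t\psi(\omega_j)+V_{L-1}(\xi_{t+1})\\
\le\frac\ell g\|\xi_0\|^2+\frac{\kappa g}2\sum_{j=0}^t\|\omega_j\|^2 .
\end{multline}

Step 2. The function $V_{L-1}$ need not be nonnegative, so it cannot be dropped. We bound it from below by the cost of a fictitious continuation of the plant trajectory.

The continuations of $w$ to $[t+1:t+L-1]$ within $\B$ form an affine space with direction $\B_+[0,L-2]$. By~\eqref{dim} and Lemma~\ref{inertia}, this direction is complementary to the negative eigenspace of $\Psi_{L-1}$. So some continuation differs from the stationary point of $J_{L-1}(\xi_{t+1},\cdot)$ by a vector of that eigenspace. Its cost is at most $V_{L-1}(\xi_{t+1})$.

Extend $w$ by this continuation, extend $v$ by zero, and define $\omega_j$ accordingly for $j\le t+L-1$. Let $\Omega^2=\sum_{j=0}^{t+L-1}\|\omega_j\|^2$. Then~\eqref{sum} and~\eqref{stage} give
\begin{equation}\label{sum2}
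\Bigl(\kappa^2-\frac{\kappa g}2\Bigr)\Omega^2\le\frac\ell g\|\xi_0\|^2+\sum_{j=0}^{t+L-1}\|\Pi\omega_j\|^2 .
\end{equation}

Step 3. All windows of the extended $w$ lie in $\B[\ell]$. Compatibility therefore yields
\begin{align*}
\|\Pi\omega_j\|&\le\varepsilon\|\omega_j\|+\dist(\omega_j,\B[\ell])\\
&\le\varepsilon\|\omega_j\|+\|v\|_{[j-\ell+1,j]} .
\end{align*}
Take square roots in~\eqref{sum2} and use $\kappa^2-\kappa g/2\ge(\kappa-g/2)^2$:
\[
\bigl(\kappa-\tfrac g2\bigr)\Omega\le\sqrt{\ell/g}\,\|\xi_0\|+\varepsilon\Omega+\sqrt\ell\,\|v\|_{[1-\ell,t]} .
\]
Since $L\ge\ell$, each sample in $[0:t]$ occurs in $\ell$ of the windows, so $\Omega\ge\sqrt\ell\,\|\tilde w\|_{[0,t]}$. As $\kappa-\frac g2-\varepsilon=\delta+\frac g2$, this proves~\eqref{estimate}.

Step 4. Let $w_0\in\mathcal V\cap\ker\begin{bmatrix}I_m&-K\end{bmatrix}$. The zero past followed by $w(0)=w_0$, with $v=0$, is a run up to time $0$. By~\eqref{estimate}, $w_0=0$. Hence $\begin{bmatrix}I_m&-K\end{bmatrix}$ maps $\mathcal V$ bijectively onto $\R^m$. At every time, and for every $v(t)$, the control law thus selects exactly one of the values $w(t)$ that the plant allows.

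Combining~\eqref{estimate} with~\eqref{snr} shows that $\|\tilde w\|_{[0,t]}$ is bounded in $t$. For $v=0$, time invariance and~\eqref{estimate} show that the tail energies $\mathcal E_t=\|w\|^2_{[t,\infty)}$ satisfy $\mathcal E_t\le c\,(\mathcal E_{t-\ell+1}-\mathcal E_t)$ with a constant $c$. They therefore decay geometrically.
\end{proof}

We can now state the main result.

\begin{theorem}[Sharp noise threshold]\label{main}
Consider a regular, R-controllable system~\eqref{sys} with optimal margin $b$ and time scale $\tau$.
\begin{itemize}
\item[(a)] Let $\delta,\varepsilon\ge0$ satisfy $\gamma\doteq b-\delta-2\varepsilon>0$, and let
\[
\ell\ge324\,\tau b^2/\gamma^2,\qquad0<g\le\gamma/3 .
\]
If the system is compatible with $(\mathcal S,\varepsilon)$, then~\eqref{test} holds for every $L$ as in~\eqref{param}. Algorithm~\ref{algo} then tolerates the noise level $\delta$ on all systems compatible with $(\mathcal S,\varepsilon)$, whatever their index.
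\item[(b)] If $\delta>b$, no controller tolerates $\delta$ on the system, even if the system is known exactly.
\end{itemize}
Moreover, the factor $2$ cannot be lowered in general:
\begin{itemize}
\item[(c)] For every $\rho\in[0,2)$ there are a system and $\delta,\varepsilon>0$ with $\delta+\rho\varepsilon<b$ and the following property. For every $\ell\ge2$, the system is compatible with a pair $(\mathcal S,\varepsilon)$ for which no controller tolerates $\delta$ on all compatible systems.\End
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{robust}, for every $k$,
\[
\sigma_k(\mathcal S)\ge b-\tfrac\gamma3-\varepsilon=\delta+\varepsilon+\tfrac{2\gamma}3\ge\kappa+g .
\]
So Theorem~\ref{cert} applies.

(b) This is Proposition~\ref{converse}.

(c) Let $a>2$ and $c>0$. Consider the system $y(t)=ay(t-1)+cu(t)$, with behavior $\B_c$, optimal margin $b_c$, and $Y=\begin{bmatrix}-c&1-a\lambda\end{bmatrix}$. The space $\B_c[\ell]$ is the kernel of an $(\ell-1)\times2\ell$ matrix. The columns of this matrix that belong to $y$ already have smallest singular value at least $a-1$. Hence
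\[
\gap(\B_c[\ell],\B_{c'}[\ell])\le|c-c'|/(a-1).
\]
Take $\mathcal S=\B_{3/4}[\ell]$, $\varepsilon=\frac1{4(a-1)}$, and $\delta=\frac1{2(a-2)}$. Both $\B_1$ and $\B_{1/2}$ are compatible with $(\mathcal S,\varepsilon)$.

Let $c=1$, and let $v\in\Ltwo$ vanish for $t<0$. Then $v+(Yv,0)$ is a trajectory that vanishes for $t<0$, and $\|Yv\|\le(a+2)\dist(v,\B_1\cap\Ltwo)$. So $b_1\ge\frac1{a+2}$, which exceeds $\delta+\rho\varepsilon$ for large $a$.

Let $c=\frac12$, and let $v$ be the unit impulse in the input at time $0$. Since $|\Delta|\ge a-1$ on the circle, Lemma~\ref{corona} bounds the numerator in~\eqref{b} by $\frac1{2(a-1)}$. Every square-summable trajectory vanishing for $t<0$ satisfies $\sum_{t\ge0}a^{-t}u(t)=0$. So the denominator is at least $\sqrt{1-a^{-2}}\ge1-1/a$. It follows that $b_{1/2}<\delta$. By~(b), no controller tolerates $\delta$ on $\B_{1/2}$.
\end{proof}

\begin{remark}[Tuning and data demand]
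Algorithm~\ref{algo} uses none of $q$, $s$, $\nu$, $b$, and $\tau$. Under the hypotheses of~(a) on $\gamma$ and $\ell$, halving $g$ until~\eqref{test} holds ends after finitely many trials. The order of excitation needed for Lemma~\ref{hankel} is $\ell+h$, whatever the horizon $L$. Long windows serve only to approach the limit $b$. For any $\ell\ge\max\{2,q+s\}$, inequality~\eqref{step1} with $Y'=Y/\|Y\|_\infty$ gives $\beta_\ell\doteq\inf_k\sigma_k(\B[\ell])>0$. The test then succeeds for small $g$ whenever $\delta+2\varepsilon<\beta_\ell$.\End
\end{remark}

\begin{remark}[Direct feedthrough]
If $G$ is strictly proper, $\tilde y(t)$ is available before $\tilde u(t)$ is set, and Step~4 is an ordinary feedback law. In general, Step~4 is a static feedback that is solved jointly with~\eqref{sys}, as in the regularization of descriptor systems by output feedback~\cite{BMN94}. Theorem~\ref{cert} shows that this loop is uniquely solvable. Theorem~\ref{thm:strict} shows that feedthrough cannot be avoided when $\nu\ge1$.\End
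\end{remark}

\subsection{Example}

\noindent The matrices
\[
E=\begin{bmatrix}0&1\\0&0\end{bmatrix},\ A=I_2,\ B=\begin{bmatrix}0\\-1\end{bmatrix},\ C=\begin{bmatrix}1&0\end{bmatrix},\ D=0
\]
give $y(t)=u(t+1)$, so $\nu=1$. Here $\Delta^{-1}Y=2^{-1/2}\begin{bmatrix}1&-\lambda\end{bmatrix}$, and $\mathcal T\mathcal T^*$ is diagonal with entries $\frac12,1,1,\dots$. Thus $b=1/\sqrt2$.

For $d=0$, the law~\eqref{commit} reads $u(t)=y(t-1)$, which every trajectory satisfies. For $d=1$, it sets all future inputs to zero and stabilizes the plant. On the neighbor $u(t)=y(t-1)+\theta y(t)$, however, zero inputs make the output grow like $\theta^{-t}$.

For exact data, $J_k$ decouples into the variable $u(0)$, the pairs $(y(j-1),u(j))$, and the variable $y(k-1)$. The smallest nonzero singular value of $\Gamma_k$ belongs to $u(0)$. For $k\ge\ell$ this gives
\[
\sigma_k(\B[\ell])=\sqrt{(1-1/\ell)/2},
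\]
which tends to $b$ as $\ell\to\infty$. Take $\ell=2$, $\kappa^2=\frac18$, and $L\ge3$. Then $\Xi$ is diagonal with entries $-\frac14$ and $\frac34$, and $w^\star(t)=(2\tilde y(t-1),0)$. Condition~\eqref{gain} becomes $K^2>3$, so the data themselves rule out $K=0$. With $K=2$ the control law is
\[
\tilde u(t)=2\tilde y(t-1)+2\tilde y(t).
\]
Without noise, the closed loop is $y(t)=-y(t-1)/(2-\theta)$. It is stable for the non-causal plant, $\theta=0$, and for all its explicit neighbors with $0<\theta<1$.

\section{Conclusions}\label{sec:conclusions}

\noindent For regular, R-controllable descriptor systems with an improper transfer function, predictive control cannot be implemented robustly by prescribing inputs from past measurements. A saddle-point problem built from a noisy Hankel matrix supplies both a prediction and the static feedback that is needed. With sufficiently long windows and horizons, the resulting controller stabilizes all compatible systems when $\delta+2\varepsilon<b$. The bound $b$ is exact for each plant, while the factor $2$ is shown to be exact in the worst case. Input and output constraints are not covered, and the corresponding threshold for constrained problems remains open.

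\end{document}
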